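# Matching the Optimal Ladder in Polynomial Time: Possible for 4-Cliques, Gap-ETH-Hard for 5-Cliques

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ladder mechanism releases a subgraph count under edge differential privacy, with noise adapted to the input graph. Its best version uses the minimum ladder function, which is NP-hard to compute for $k$-cliques once $k\ge4$. We ask whether the *accuracy* of this optimal ladder is also out of reach when the mechanism may take any form. For every pattern on four nodes, we give a polynomial-time $\varepsilon$-differentially private mechanism whose root-mean-square error is within a constant factor of the optimal ladder's, on every graph and for every $\varepsilon\le1$. For every fixed pattern, we achieve a factor of $O(1+\log(1/\varepsilon))$. Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), a factor of $\Omega(\log(1/\varepsilon))$ in mean error is unavoidable in polynomial time for $k$-cliques with $k\ge5$, for bicliques with at least three nodes on each side, and for almost all patterns. Under this hypothesis, computing the ladder for cliques becomes hard at four nodes, but matching its accuracy becomes hard only at five.

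**Keywords:** Differential privacy; subgraph counting; ladder functions; hardness of approximation

## 1. INTRODUCTION

A single edge can lie in very many copies of a small pattern. Noise calibrated to the worst case therefore ruins a subgraph count, and useful private mechanisms must adapt to their input.

The ladder framework of Zhang, Cormode, Procopiuc, Srivastava and Xiao [19] is a clean way to do this. It places rungs of decreasing probability around the true answer, with widths given by a *ladder function*. Zhang et al. identify the minimum ladder function as $LS(g,t)$, the local sensitivity at distance $t$. They also prove that it is NP-hard to compute for $k$-cliques with $k\ge4$, and so they substitute a wider, customized ladder.

That result concerns one way of generating noise. A data owner cares about the error, and is free to use a biased mechanism that never evaluates $LS(g,t)$. This leads to our question:

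*For which patterns can an efficient private mechanism be as accurate as the optimal ladder on every graph, and how much must it lose for the others?*

### 1.1 Our Contributions

Fix a pattern $H$ and a budget $0<\varepsilon\le1$. The *ratio* of a mechanism is the largest factor, over all graphs, by which its error exceeds that of the optimal ladder. Constants may depend on $H$, but never on the graph or on $\varepsilon$. We prove three results.

1. Every pattern on four nodes, including the 4-clique, has a polynomial-time $\varepsilon$-differentially private mechanism with ratio $O(1)$ in root-mean-square (RMS) error (Theorem 5.2).

2. Every pattern has such a mechanism with ratio $O(1+\log(1/\varepsilon))$ (Theorem 5.1).

3. Under randomized Gap-ETH, every polynomial-time mechanism has ratio $\Omega(\log(1/\varepsilon))$ in mean error for $K_k$ with $k\ge5$, for $K_{a,b}$ with $a,b\ge3$, and for almost all patterns (Theorem 6.1). The constant here also depends on the exponent of the running time. The bound holds even under $(\varepsilon,\varepsilon^2)$-differential privacy.

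Since RMS error dominates mean error, the last two results match in both measures.

**Outline of the Development.** We replace the ladder function by a *certificate*: a computable quantity that bounds how much the count can grow when about $1/\varepsilon$ edges are added. A certificate need not vary slowly between neighboring graphs, nor bound the local sensitivity at that distance. Section 3 turns a certificate into a private mechanism. Section 4 shows that a certificate which is loose by a factor $\Gamma$ costs only $O(1+\log\Gamma)$ in accuracy. Section 5 gives a polynomially loose certificate for every pattern, and a constant-factor one for four nodes. Section 6 shows that a mechanism with a smaller than logarithmic ratio would detect hidden cliques.

### 1.2 Previous Work on Subgraph Counting

Smooth sensitivity [17] and the minimum ladder are efficiently computable for triangles and stars [13, 19]. The customized 4-clique ladder of [19] has unbounded ratio. On $K_{2,n-2}$ with $\varepsilon=1$, its rungs after the first have width $\Omega(n)$. The optimal ladder has error $O(1)$ there, because a node of the large side lies in no 4-clique until it receives a new edge.

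Residual sensitivity [8] handles every pattern in polynomial time. It is within a constant of smooth sensitivity when $\varepsilon$ is a constant, but the guaranteed factor is polynomial in $1/\varepsilon$.

Mechanisms based on truncation or deletion [5, 7, 10] are also efficient. Their error bounds involve only the sensitivity to deletions, and can beat the ladder on some graphs. However, these bounds carry a logarithmic or doubly logarithmic factor that grows with the graph or its sensitivity.

Asi and Duchi [3] prove near instance-optimality of the inverse sensitivity mechanism, without a general efficient implementation.

To our knowledge, no constant ratio was known for 4-cliques, and no computational lower bound on the ratio was known for unrestricted mechanisms.

## 2. PRELIMINARIES

The pattern $H$ has $h$ nodes, $r\ge1$ edges and no isolated node. A graph $g$ is a set of pairs on a public set of $n\ge h$ nodes. A *copy* is the edge set of a subgraph of $K_n$ isomorphic to $H$.

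| Notation | Description |
|---|---|
| $f(g)$ | number of copies contained in $g$ |
| $\partial_D(g)$ | number of copies $A\supseteq D$ with $A\setminus D\subseteq g$ |
| $\Delta(g,s)$ | maximum of $f(g\cup F)-f(g)$ over sets $F$ of at most $s$ pairs |
| $t$ | $\lceil r/\varepsilon\rceil$, so that $t\ge r$ and $r\le\varepsilon t\le r+1$ |

### 2.1 Differential Privacy

Graphs are *neighboring* if they differ in one pair. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if
$$\Pr[\mathcal A(g)\in E]\le e^\varepsilon\Pr[\mathcal A(g')\in E]+\delta$$
for all neighboring $g,g'$ and all events $E$. When $\delta=0$, it is $\varepsilon$-differentially private. If $g$ and $g'$ differ in at most $s$ pairs, iterating the definition gives
$$\Pr[\mathcal A(g)\in E]\ge e^{-\varepsilon s}\Pr[\mathcal A(g')\in E]-s\delta. \tag{1}$$

We use the Laplace mechanism [9], the exponential mechanism with a fixed base measure [16], and sequential composition. As usual, our algorithms may sample exactly from Laplace distributions and from explicit finite distributions.

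### 2.2 Local Sensitivity

The local sensitivity is $LS(g)=\max_e\partial_e(g)$, where $e$ ranges over all pairs. It is monotone in $g$, so the local sensitivity at distance $s$ is
$$LS(g,s)=\max_{|F|\le s}LS(g\cup F).$$
Note that $LS(g,t)\ge1$, since $t\ge r$.

**Lemma 2.1.** *For $s\ge t$, we have $LS(g,s)\le(rs/t)^rLS(g,t)$ and $\Delta(g,s)\le(rs/t)^r\Delta(g,t)$.*

*Proof.* Let $t\le|F|\le s$, and let $F'$ be a uniformly random $t$-subset of $F$. Since $t-r+1\ge t/r$, any given set of at most $r$ pairs of $F$ lies in $F'$ with probability at least $(t/(rs))^r$. So each copy counted for $F$ is counted for $F'$ with at least this probability. Take expectations. □

### 2.3 The Benchmark

Write $L_u=LS(g,u)$. The optimal ladder [19] adds a symmetric integer offset to $f(g)$. Offset $0$ has weight $1$. Moving outward, for $u=0,1,\dots$, the next $L_u$ offsets on each side have weight $e^{-\varepsilon(u+1)/2}$.

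**Lemma 2.2.** *The mean error and the RMS error of the optimal ladder are both $\Theta(t\cdot LS(g,t))$.*

*Proof.* Lemma 2.1 gives $L_u\le(r(1+u/t))^rL_t$ for all $u$. Also $L_u\ge L_t$ for $u\ge t$. Since $\varepsilon t=\Theta(1)$, the total weight is $\Theta(tL_t)$.

An offset of index $u$ has magnitude at most $(u+1)L_u$. The weighted sum of squared offsets is therefore at most
$$2\sum_u(u+1)^2L_u^3e^{-\varepsilon(u+1)/2}=O(t^3L_t^3).$$
The indices $t\le u<2t$ supply at least $tL_t$ distinct positive offsets, each of weight $\Omega(1)$. The weighted sum of magnitudes is therefore $\Omega(t^2L_t^2)$. Divide both sums by the total weight. □

From now on, we compare errors with $t\cdot LS(g,t)$.

## 3. OVERVIEW OF SOLUTION

The mechanism privately selects a scale $\tau$, truncates the count at that scale, and adds Laplace noise. The certificate determines how the scale is selected.

### 3.1 Certificates

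A *load* is a function $p(g)=\sum_{B\subseteq g}p_B$. Its coefficients $p_B$ are nonnegative integers of polynomial bit length, indexed by sets $B$ of at most $r$ pairs. We allow $B=\emptyset$. A family $\mathcal P$ of loads is *efficient* if, given nonnegative rationals $z_B$, we can find $p\in\mathcal P$ maximizing $\sum_Bp_Bz_B$ in polynomial time.

**Definition 3.1 (Certificate).** *Let $\Gamma\ge1$. A $\Gamma$-certificate is a function $\Phi(g)=\max_{p\in\mathcal P}p(g)$, with $\mathcal P$ efficient, such that for every $g$:*

*(a) $\max\{1,LS(g)\}\le\Phi(g)=O(LS(g,t))$;*

*(b) $\Delta(g,t)\le\Gamma\,t\,\Phi(g)$.*

Condition (b) bounds the *total* effect of $t$ new edges. A ladder function must bound the effect of the *last* of them. This is the freedom that we exploit.

### 3.2 Truncating and Choosing a Scale

We use two linear programs. The first is the standard truncated count [7, 14]. Let $f_\tau(g)$ be the maximum of $\sum_A\xi_A$ over weights $\xi_A\in[0,1]$ on the copies in $g$, subject to $\sum_{A\ni e}\xi_A\le\tau$ for each pair $e$.

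The function $f_\tau$ is monotone in $g$ and is at most $f(g)$. It equals $f(g)$ when $LS(g)\le\tau$. Its global sensitivity is at most $\tau$, since the copies through one edge carry total weight at most $\tau$.

The second program measures how many edges must be deleted, fractionally, to bring the certificate down to $\tau$. For $\tau\ge\Phi(\emptyset)$, let $\sigma(g,\tau)$ be the minimum of $\sum_{e\in g}y_e$ over $y,z\ge0$, subject to
$$z_B\ge1-\sum_{e\in B}y_e\quad(B\subseteq g,\ |B|\le r),\qquad\sum_{B\subseteq g}p_Bz_B\le\tau\quad(p\in\mathcal P).$$
It is feasible: take $y\equiv1$, $z_\emptyset=1$ and all other $z_B=0$. Since $\mathcal P$ is efficient, the ellipsoid method solves it in polynomial time.

**Lemma 3.1.** *The function $\sigma(\cdot,\tau)$ has global sensitivity at most $1$, and vanishes when $\Phi(g)\le\tau$. For every $g$, there is $g^-\subseteq g$ with $|g\setminus g^-|\le2r\,\sigma(g,\tau)$ and $\Phi(g^-)\le2\tau$.*

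*Proof.* A solution for $g\cup\{e\}$ restricts to one for $g$. A solution for $g$ extends to $g\cup\{e\}$ by setting $y_e=1$, and $z_B=0$ for $B\ni e$. If $\Phi(g)\le\tau$, take $y\equiv0$ and $z\equiv1$.

For the last claim, take an optimal solution and delete the edges with $y_e\ge1/(2r)$. Every surviving $B$ has $z_B\ge1/2$, so every load on $g^-$ is at most $2\tau$. □

Let $\tau_j=2^j\Phi(\emptyset)$ for $0\le j\le J$, where $J$ is the least index with $\tau_J\ge\Phi(K_n)$. These $O(\log n)$ scales do not depend on $g$.

> **Algorithm 1** CertifiedCount$(g,\varepsilon,\Phi)$
>
> 1: Compute $x_j=\varepsilon\,\sigma(g,\tau_j)/4$ for $j=0,\dots,J$.
>
> 2: Sample $j$ with probability proportional to $8^{-j}e^{-x_j}$.
>
> 3: Return $f_{2\tau_j}(g)+\mathrm{Lap}(4\tau_j/\varepsilon)$.

**Theorem 3.1.** *Algorithm 1 runs in polynomial time and is $\varepsilon$-differentially private.*

*Proof.* It solves $O(\log n)$ programs of the two kinds above. By Lemma 3.1, Line 2 is an exponential mechanism with budget $\varepsilon/2$. Given $j$, Line 3 is a Laplace mechanism with budget $\varepsilon/2$. □

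## 4. ERROR ANALYSIS

A small scale causes bias, which we bound in two ways. The first bound grows with the number of deleted edges. The second uses the certificate and shrinks with the scale. They cross about $\log\Gamma$ scales below $\Phi(g)$.

**Theorem 4.1.** *With a $\Gamma$-certificate, Algorithm 1 has RMS error $O((1+\log\Gamma)\cdot t\cdot LS(g,t))$ on every graph $g$.*

*Proof.* Write $\Lambda=LS(g,t)$, and let $j^*$ be the least index with $\tau_{j^*}\ge\Phi(g)$. Then $\tau_{j^*}\le2\Phi(g)=O(\Lambda)$ and $x_{j^*}=0$. Comparing weights with that of $j^*$ gives
$$\Pr[j]\le8^{j^*-j}e^{-x_j}. \tag{2}$$
The mean squared error is the expectation over $j$ of $32\tau_j^2/\varepsilon^2+\beta_j^2$, where $\beta_j=f(g)-f_{2\tau_j}(g)\ge0$.

**Noise.** By (2),
$$\mathbb E[\tau_j^2]\le\tau_{j^*}^2\Big(1+\sum_{i\ge1}4^i8^{-i}\Big)=O(\Lambda^2).$$
Since $1/\varepsilon\le t$, the noise contributes $O(t^2\Lambda^2)$.

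**Bias.** If $j\ge j^*$, then $LS(g)\le\Phi(g)\le\tau_j$, so $\beta_j=0$.

Now let $j=j^*-i$ with $i\ge1$, and write $x=x_j$. Lemma 3.1 gives $g^-\subseteq g$ with at most $8rx/\varepsilon\le8tx$ edges deleted and $LS(g^-)\le\Phi(g^-)\le2\tau_j$. Hence
$$f_{2\tau_j}(g)\ge f_{2\tau_j}(g^-)=f(g^-),$$
and so $\beta_j\le f(g)-f(g^-)$. Each deleted edge lies in at most $LS(g)\le\Lambda$ copies in $g$, which gives
$$\beta_j\le8x\cdot t\Lambda. \tag{3}$$
Applying Lemma 2.1 and Definition 3.1(b) to $g^-$ gives
$$\beta_j\le(r(1+8x))^r\,\Gamma t\cdot2\tau_j=O\big(\Gamma2^{-i}(1+x)^r\big)\cdot t\Lambda. \tag{4}$$

*Case 1: $x\le3i$.* If $i\le2\log_2\Gamma$, then (3) gives $\beta_j=O(\log\Gamma)\cdot t\Lambda$. Otherwise (4) gives $\beta_j=O(2^{-i/2}i^r)\cdot t\Lambda=O(t\Lambda)$. These scales together contribute $O((1+\log\Gamma)^2t^2\Lambda^2)$.

*Case 2: $x>3i$.* The function $x^2e^{-x}$ decreases for $x\ge2$. By (2) and (3),
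$$\Pr[j]\,\beta_j^2\le64\cdot9i^2\,(8/e^3)^i\cdot t^2\Lambda^2.$$
Since $8<e^3$, the sum over $i$ is $O(t^2\Lambda^2)$. □

## 5. APPLICATIONS

### 5.1 Arbitrary Patterns

Our first certificate is a simple relative of residual sensitivity [8].

**Theorem 5.1.** *For every fixed $H$ and all $0<\varepsilon\le1$, there is a polynomial-time $\varepsilon$-differentially private mechanism with RMS error $O((1+\log(1/\varepsilon))\cdot t\cdot LS(g,t))$ on every graph.*

*Proof.* Take the polynomially many loads $\partial_D$ with $1\le|D|\le r$. Single pairs give $\Phi(g)\ge LS(g)$, and taking $D$ to be a copy gives $\Phi(g)\ge1$. For $e\in D$, we have $\partial_D(g)\le\partial_e(g\cup D)\le LS(g,t)$. This proves (a).

If $F$ is disjoint from $g$, each new copy $A\subseteq g\cup F$ is counted by $\partial_{A\cap F}(g)$. Hence $\Delta(g,t)\le rt^r\Phi(g)$, which is (b) with $\Gamma=rt^{r-1}$. Apply Theorems 3.1 and 4.1. □

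### 5.2 Patterns on Four Nodes

Let $h=4$. For distinct nodes $u,v,w$, let $c_{uv,w}(g)$ count the copies $A$ that contain the pair $uv$ and the node $w$, and satisfy $A\setminus\{uv,uw,vw\}\subseteq g$. For $H=K_4$, this is the number of common neighbors of $u$, $v$ and $w$.

Set $\lambda=\min(t,n)^2$ if $H\ne K_4$ and $H$ has a node of degree three. Otherwise set $\lambda=\min(t,n^2)$. In both cases, $\lambda\ge\min(t,n^2)$. Define
$$\Phi(g)=\max\Big\{\lambda,\ LS(g),\ \max_{uv}\ \max_{|T|\le t}\ \sum_{w\in T}c_{uv,w}(g)\Big\},$$
where $T$ ranges over node sets avoiding $u$ and $v$. This is a maximum of loads. The family is efficient, because for each $uv$ the best $T$ is found by sorting.

**Lemma 5.1.** *The function $\Phi$ satisfies Definition 3.1(a).*

*Proof.* The lower bound is immediate. For the upper bound, join $u$ and $v$ to every node of $T$. Every copy counted by $\sum_{w\in T}c_{uv,w}(g)$ is then counted by $\partial_{uv}$, and it appears in the sum at most twice. So the sum is at most $2LS(g,2t)=O(LS(g,t))$.

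It remains to show that $\lambda=O(LS(\emptyset,t))$, since $LS(\emptyset,t)\le LS(g,t)$. Recall that $LS(\emptyset,t)\ge1$.

A clique on $\mu=\min(\lfloor\sqrt t\rfloor,n)$ nodes has at most $t$ edges. If $\mu\ge4$, each of its pairs lies in at least $\binom{\mu-2}2$ copies. This handles $\lambda=\min(t,n^2)$.

If $H\ne K_4$ has a node of degree three, then it has an edge whose two complementary nodes are nonadjacent. A pair with $\mu=\min(\lfloor t/2\rfloor,n-2)$ common neighbors therefore has $\partial_e\ge\binom\mu2$. This handles $\lambda=\min(t,n)^2$. □

The difficult way to create 4-cliques is to join one node to a set that spans many triangles. We do not search for the best such set. The next lemma bounds all of them at once.

**Lemma 5.2.** *Let $H=K_4$. Every set $S$ of at most $t$ nodes spans at most $3|S|\,\Phi(g)$ triangles of $g$.*

*Proof.* Take all neighborhoods and degrees within $g[S]$. For an edge $uv$, let $A_{uv}$ be the set of its common neighbors.

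The sum $\sum_{x\in A_{uv}}\deg x$ counts pairs $(x,w)$ in $S$ with $x$ adjacent to $u$, $v$ and $w$. Those with $w\notin\{u,v\}$ number at most
$$\sum_{w\in S\setminus\{u,v\}}c_{uv,w}(g)\le\Phi(g).$$
The others number at most $2|S|\le2\lambda$. Hence $\sum_{x\in A_{uv}}\deg x\le3\Phi(g)$, and at most $3\Phi(g)/\deg u$ nodes $x\in A_{uv}$ have $\deg x\ge\deg u$.

Charge each triangle to one of its nodes $u$ of smallest degree. There are $\deg u$ choices of $v$, so $u$ is charged at most $3\Phi(g)$ times. □

**Theorem 5.2.** *For every $H$ on four nodes and all $0<\varepsilon\le1$, there is a polynomial-time $\varepsilon$-differentially private mechanism with RMS error $O(t\cdot LS(g,t))$ on every graph.*

*Proof.* By Lemma 5.1 and Theorems 3.1 and 4.1, it suffices to prove (b) with $\Gamma=O(1)$. Let $F$ be disjoint from $g$, with $|F|\le t$. We classify each new copy $A$ by the shape of $A\cap F$.

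*Case 1: a single edge.* There are at most $t\cdot LS(g)$ such copies.

*Case 2: it spans three nodes.* Then $A$ is counted by some $c_{uv,w}(g)$ with $uv\in F$ and $w$ an endpoint of $F$. There are at most $2t$ endpoints, so there are at most $2t\Phi(g)$ such copies.

*Case 3: it contains two disjoint edges.* These determine the nodes of $A$. There are $O(|F|^2)=O(t\min(t,n^2))=O(t\lambda)$ such copies.

*Case 4: a star with three edges.* This is the only remaining shape, and it requires $H$ to have a node of degree three. Let $S_u$ be the neighborhood of $u$ in $F$. Then $|S_u|\le\min(t,n)$ and $\sum_u|S_u|\le2t$.

If $H\ne K_4$, there are $O(\sum_u|S_u|^3)=O(t\lambda)$ such copies. If $H=K_4$, the leaves of a star centered at $u$ form a triangle of $g[S_u]$. Lemma 5.2 then bounds the number of copies by $6t\Phi(g)$. □

## 6. HARDNESS

Randomized Gap-ETH asserts the following for some $c_0>0$. No randomized algorithm running in time $O(2^{c_0\nu})$ can distinguish satisfiable 3-CNF formulas, with $\nu$ variables and $O(\nu)$ clauses, from those in which every assignment violates a $c_0$ fraction of the clauses.

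**Theorem 6.1.** *Assume randomized Gap-ETH. Let $H$ be one of the following:*

*(A) $K_k$ with $k\ge5$;*

*(B) $K_{a,b}$ with $3\le a\le b$;*

*(C) a graph with minimum degree $d$ and independence number $\alpha$, where $d\ge2\alpha+6$.*

*For every $c$, there are $\gamma,\varepsilon_0>0$ such that the following holds for each fixed $\varepsilon\le\varepsilon_0$. No $(\varepsilon,\varepsilon^2)$-differentially private mechanism running in time $O(n^c)$ has mean error at most $\gamma\ln(1/\varepsilon)\cdot t\cdot LS(g,t)$ on all graphs.*

A uniformly random graph on $h$ nodes has $d=(1/2-o(1))h$ and $\alpha=O(\log h)$ with probability tending to one. So (C) covers almost all patterns.

The exponent $c$ must be fixed before $\varepsilon$. Indeed, $LS(\cdot,t)$ is itself a $1$-certificate if time $n^{O(1/\varepsilon)}$ is allowed.

We use three published results.

- **Cliques versus bicliques [4].** Under randomized Gap-ETH, there are $\delta_0,\rho_0>0$ such that the following holds for all integers $s\ge\rho\ge\rho_0$. No randomized algorithm running in time $O_{s,\rho}(N^{\delta_0\sqrt\rho})$ distinguishes $N$-node graphs containing $K_s$ from those with no $K_{\rho,\rho}$ subgraph.
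- **Kővári–Sós–Turán [15].** A graph on $\ell$ nodes with no $K_{\rho,\rho}$ has $O_\rho(\ell^{2-1/\rho})$ edges.
- **Alon [1].** If every node set $U$ of a fixed graph $H'$ has at least $|U|$ neighbors, then a graph with $\ell$ edges contains $O(\ell^{|V(H')|/2})$ copies of $H'$.

### 6.1 From Accuracy to Clique Detection

The reduction builds a graph whose count can jump after a few insertions if a given graph $G$ has a large clique. Privacy forces the mechanism to anticipate this jump with noticeable probability. If $G$ has no large biclique, accuracy forbids it from doing so. The following lemma is proved in Section 6.2.

**Lemma 6.1.** *For $H$ as in Theorem 6.1, there is $\kappa\ge1$ with the following property. For every sufficiently large $s$, given a graph $G$ on $N\ge s$ nodes, we can compute in time $O_s(N^\kappa)$ a graph $g$ and a number $Y>0$ such that:*

*(i) $LS(g,2s)\le\kappa Y$;*

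*(ii) if $G$ contains $K_s$, then $\Delta(g,s)\ge sY/\kappa$;*

*(iii) if $G$ has no $K_{\rho,\rho}$, then $LS(g,s)\le\kappa_\rho\,s^{-1/\rho^2}Y$, where $\kappa_\rho$ depends only on $H$ and $\rho$.*

*Proof of Theorem 6.1.* Choose an integer $\rho\ge\rho_0$ with $\delta_0\sqrt\rho>\kappa\max(c,h)+1$. Set
$$\eta=\frac1{\rho^2},\qquad\gamma=\frac{\eta}{18\kappa^2(r+1)},\qquad R=\gamma\ln\frac1\varepsilon,\qquad s=\lceil8\kappa^2R\rceil\,t.$$
Take $\varepsilon$ small enough that $R\ge1$, $s\ge\rho$, and Lemma 6.1 applies. Then
$$\varepsilon s\le9\kappa^2R(r+1)=\tfrac\eta2\ln(1/\varepsilon).$$

Suppose that a mechanism $\mathcal A$ as in the theorem exists. Given $G$, construct $g$ and $Y$. Put $\theta=sY/(2\kappa)$, and let $E$ be the event that the output exceeds $f(g)+\theta$.

**$G$ contains $K_s$.** By (ii), adding at most $s$ edges gives a graph $g^*$ with $f(g^*)\ge f(g)+2\theta$. By (i), $LS(g^*,t)\le LS(g,2s)\le\kappa Y$. The mean error on $g^*$ is thus at most $Rt\kappa Y\le\theta/4$. Markov's inequality gives $\Pr[\mathcal A(g^*)\in E]\ge3/4$. By (1),
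$$\Pr[\mathcal A(g)\in E]\ge\tfrac34\varepsilon^{\eta/2}-s\varepsilon^2\ge\tfrac12\varepsilon^{\eta/2}$$
for small $\varepsilon$, because $s\varepsilon^2=O(\varepsilon\ln(1/\varepsilon))$.

**$G$ has no $K_{\rho,\rho}$.** We have $s\ge t\ge1/\varepsilon$. By (iii) and Markov's inequality, for small $\varepsilon$,
$$\Pr[\mathcal A(g)\in E]\le\frac{Rt\,\kappa_\rho s^{-\eta}Y}{\theta}\le\kappa_\rho\varepsilon^\eta\le\tfrac14\varepsilon^{\eta/2}.$$

We can compute $f(g)$ in time $O(n^h)$. Since $\varepsilon$ is fixed, a constant number of runs of $\mathcal A(g)$ then separates the two cases. The total time is $O(N^{\kappa\max(c,h)})$, contradicting [4]. □

### 6.2 The Constructions

*Proof of Lemma 6.1.* Each construction has a *core*, consisting of $V(G)$ and one extra node $o$, and a family $\mathcal Q$ of at most $N^h$ subsets of the core. For each $Q\in\mathcal Q$, we add
$$W=(N^h+N+4s+3)^h$$
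new nodes, called *pages*, each adjacent to exactly the nodes of $Q$. This takes time $O_s(N^{O(1)})$.

To prove (i) and (iii), fix a pair $e$ and a set $F$ of at most $2s$ pairs. We count the copies through $e$ in $g\cup F\cup\{e\}$. Let $X$ be the set of endpoints of $F\cup\{e\}$, so $|X|\le4s+2$. Call a page *untouched* if it is outside $X$. Untouched pages keep their original neighborhoods, and are pairwise nonadjacent.

In each construction, a copy through $e$ contains at most $m$ untouched pages, for a value $m$ given below. There are at most $N+4s+3$ nodes other than untouched pages. So the copies with fewer than $m$ untouched pages number at most
$$(N+4s+3+|\mathcal Q|)^hW^{m-1}\le W^m.$$
We will always have $W^m\le Y/s$, so these copies can be ignored. It remains to count those with exactly $m$ untouched pages.

**(A) Cliques.** Put the edges of $G$ in the core. Let $\mathcal Q$ consist of the sets $C\cup\{o\}$, where $C$ is a $(k-2)$-clique of $G$. Here $m=1$, and we set $Y=Ws^{k-3}$.

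An untouched page has degree $k-1$. A copy containing it therefore consists of that page, $o$, and its clique $C$. The pairs between $o$ and $C$ are absent from $g$, so $C\subseteq X$. Also, $e$ has an endpoint in $C$.

The number of copies is thus at most $2W$ times the number of $(k-3)$-cliques of $G$ within $X$. Since $k\ge5$, the latter is at most $|X|^{k-5}$ times the number of edges of $G$ within $X$. The trivial bound on these edges gives (i), and Kővári–Sós–Turán gives (iii).

For (ii), joining $o$ to an $s$-clique creates at least $W\binom s{k-2}=\Omega(sY)$ copies.

**(B) Bicliques.** Put no edges in the core, and let $\mathcal Q$ consist of the $a$-cliques of $G$. The untouched pages of a copy have degree $a$ and are pairwise nonadjacent. So they all lie on one side, of size $b$. That side also contains an endpoint $v$ of $e$. Hence $m=b-1$, and we set $Y=W^{b-1}s^{a-1}$.

In a copy with $b-1$ untouched pages, the opposite side is a clique $Q\in\mathcal Q$, and it contains the other endpoint of $e$. Every node of $Q$ is adjacent to $v$. So $Q\subseteq X'$, where $X'$ consists of $X$ and the at most $2a$ original neighbors of those endpoints of $e$ that are pages.

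The number of copies is thus at most $2W^{b-1}$ times the number of $(a-1)$-cliques of $G$ within $X'$. Since $a-1\ge2$, (i) and (iii) follow as in (A).

For (ii), joining $o$ to an $s$-clique creates at least $\binom sa\binom W{b-1}=\Omega(sY)$ copies.

**(C) Patterns with $d\ge2\alpha+6$.** Put no edges in the core, and let $\mathcal Q$ consist of the $d$-cliques of $G$. Untouched pages can only represent an independent set of nodes of degree $d$ in $H$. Let $m$ be the largest size of such a set, so $1\le m\le\alpha$. Set $Y=W^ms^{(h-m-2)/2}$.

Let $F^+$ consist of $F$, $e$, and all edges of $g$ at pages in $X$. Then $|F^+|=O(s)$. Fix the set $I$ of $m$ nodes of $H$ mapped to untouched pages, and the edge $uv$ of $H$ mapped to $e$. There are $O(1)$ such choices.

Every edge of $H-I$ is mapped into $F^+$. Once $H-I$ is embedded, each node of $I$ has at most $W$ possible images, because its $d$ neighbors determine its member of $\mathcal Q$.

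Choose $x\in I$. Since $d-4>\alpha$, the neighborhood of $x$ contains two disjoint edges $e_1,e_2$ that avoid $u$ and $v$. Their images are edges of $F^+$ whose four endpoints form a clique of $G$. Let $P$ be the number of pairs of edges of $F^+$ with this property.

Delete $I$, $u$, $v$ and the endpoints of $e_1,e_2$ from $H$, and call the result $H'$. It has $h-m-6\ge1$ nodes and minimum degree at least $d-m-6\ge\alpha$.

We check Alon's condition for $H'$. For a node set $U$, let $U_0$ be the set of isolated nodes of $H'[U]$. Every node of $U\setminus U_0$ is a neighbor of $U$. If $U_0$ is nonempty, it has at least $\alpha\ge|U_0|$ further neighbors outside $U$. So $U$ has at least $|U|$ neighbors. By Alon's theorem, the number of copies is
$$O\big(W^m\,s^{(h-m-6)/2}\,P\big).$$
The trivial bound $P=O(s^2)$ gives (i).

For (iii), regard the pairs counted by $P$ as the edges of a graph with node set $F^+$. Suppose that this graph contains $K_{\rho^2,\rho^2}$. Each side then spans at least $\rho$ nodes of $G$. These two node sets are disjoint and completely joined in $G$, which gives a $K_{\rho,\rho}$. So if $G$ has no $K_{\rho,\rho}$, Kővári–Sós–Turán gives $P=O_\rho(s^{2-1/\rho^2})$, as required.

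For (ii), add all pairs among $\lfloor\sqrt s\rfloor$ nodes of an $s$-clique of $G$. Fix an independent set $I$ of $m$ nodes of degree $d$. Every injection of $H-I$ into the chosen nodes extends to $H$ in at least $(W-m)^m$ ways. Since $H-I$ has an edge, all the resulting copies are new. Their number is $\Omega(W^ms^{(h-m)/2})=\Omega(sY)$. □

Construction (A) shows where the fifth node is needed. For $k=4$, fixing one endpoint of $e$ leaves only single nodes to count within $X$. Their number does not depend on whether $G$ is dense.

## 7. RELATED WORK

Algorithm 1 builds on several known tools. Truncation by linear programming comes from [5, 14], and private selection of a truncation level from [7, 18]. Relaxed deletion distances appear in the shifted inverse mechanism [10], and convex relaxations serve as exponential mechanism scores in [12]. What we add is the choice of what to relax, namely a certificate about *insertions*, and the resulting dependence on $\log\Gamma$ alone.

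The charging argument in Lemma 5.2 is in the style of Chiba and Nishizeki [6]. The lemma is related to the bound of Alon and Shikhelman [2] on triangles in biclique-free graphs, but assumes only a bound on sums of common-neighbor counts.

Georgiev and Hopkins [11] use group privacy to turn mechanisms with very small failure probability into robust estimators, and derive computational lower bounds for statistical tasks. Section 6.1 uses the same principle. Here the query is a single number, computable exactly in polynomial time, and the hardness comes from having to adapt to each input.

## 8. CONCLUDING REMARKS

The NP-hardness of the minimum ladder function does not settle whether its accuracy is attainable. For four-node patterns, that accuracy is attainable up to a constant. For larger cliques and almost all other patterns, under randomized Gap-ETH, the cost of efficiency is a factor of $\Theta(\log(1/\varepsilon))$.

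Our results have limits. Unlike the ladder, Algorithm 1 is biased. It solves large linear programs, and we have not evaluated it experimentally. The lower bound concerns mean error, and does not apply to the median error reported in the experiments of [19].

We also do not classify all patterns. Trees and cycles on five or more nodes, and $K_{2,3}$, are natural next cases. By Theorem 4.1, a constant-factor certificate for any of them would give a constant ratio.
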